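# A finiteness theorem and almost sure convergence for nonmonotone equilibrium problems and continuous games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the equilibrium problem defined by an $L$-Lipschitz map, not assumed monotone, on a compact convex subset of a Hilbert space on which white noise has continuous paths. After a perturbation by $\sigma>0$ times this noise, the problem almost surely has a finite odd number of solutions, each lying in a finite-dimensional face. The expected number of solutions is at most $\exp(4Lw/\sigma)$, where $w$ is the Gaussian width of the set. Approximate solutions on approximating subsets approach the solution set at a square-root rate, and continuous convex approximations recover every solution.

As an application, we extend the Wilson–Harsanyi oddness theorem to games with a continuum of actions. Let the action sets be compact subsets of $\mathbb R^k$ and the payoffs be of class $C^{2s}$, for an integer $s>k/2$. If each payoff is perturbed by an independent Matérn field of Sobolev order $s$ in the player's own action, then almost surely the game has a finite odd number of mixed Nash equilibria, all with finite support.

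**Keywords:** Equilibrium problems; Generic finiteness; Approximation theorem; Mixed Nash equilibrium; Wills functional

## 1 Introduction

Given a set $C$ and a bifunction $f:C\times C\to\mathbb R$, the equilibrium problem of Fan [1] and of Blum and Oettli [2] asks for a point $x^*\in C$ satisfying

$$f(x^*,y)\ge 0\qquad\text{for all }y\in C.$$

Minimizers, saddle points and Nash equilibria can all be described in this way.

Qiu, Jia and Peng [3] modelled bounded rationality by approximating the bifunction, the constraint set and the solution at the same time. Under compactness and continuity assumptions, they proved that cluster points of approximate solutions are solutions. For monotone problems they obtained uniqueness, and hence convergence, on a residual set. Without monotonicity there is no generic uniqueness. Baire category still gives generic stability of the solution set [4], but that result controls neither the size of the set nor the speed of convergence.

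For finite games the substitute for uniqueness is known. Wilson [5] and Harsanyi [6] proved that almost every finite game has a finite odd number of mixed equilibria. With a continuum of actions, the mixed strategies form an infinite-dimensional set, and even a single equilibrium can be complicated. Polynomial and separable games have finitely supported equilibria [7], whereas a smooth zero-sum game may have only infinitely supported optimal strategies [8]. Uniqueness and finite support are assumed in the analysis of particle methods in [9]. We know of no finiteness theorem for the mixed equilibria of general continuous games.

We consider the bifunction

$$f_g(x,y)=\langle\Psi(x),y-x\rangle+\sigma\big(g(x)-g(y)\big),\qquad x,y\in C. \tag{1}$$

Here $C$ is a compact convex subset of a Hilbert space, $\Psi$ is Lipschitz, and $g$ is white noise, assumed to have continuous paths on $C$. The perturbation has the form used in [3], but is now random. We prove the following.

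- Almost surely there are finitely many solutions, all in finite-dimensional faces of $C$. One dimension-free inequality controls both their number and the dimensions of these faces (Theorem A).
- Almost surely the number of solutions is odd, and the whole solution set is stable, at a square-root rate, under continuous convex approximations on subsets of $C$ (Theorems 4.1 and 4.2).
- Consequently, a game whose payoffs are smooth enough relative to the noise almost surely has a finite odd number of mixed equilibria, all finitely supported (Theorem 5.1).

In finite dimensions, almost sure finiteness follows by applying the area formula to the Kohlberg–Mertens parametrization [10] or to Robinson's normal map [11]. We use the same parametrization. It is only Lipschitz, so the infinite-dimensional Sard theorems for continuously differentiable maps [12, 13] do not apply. Instead we count solutions with a weighted Wills functional, whose expectation can be bounded uniformly in the dimension.

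The closest earlier work is that of Tsirelson [14] on least squares estimation, which is the case where $\Psi$ is the identity. There the solution is unique, and the finite dimensionality of its face is due to him. We use his bound on the Wills functional [14, 15] and a weighted form of Mourtada's contraction principle [16]. Lemma 4.2 adapts the Alexandrov–Bakelman–Pucci argument [17]. Gaussian perturbations of finite zero-sum games were studied, for a different purpose, in [18].

Section 2 collects the tools. Section 3 proves the finiteness theorem, and Section 4 treats oddness and convergence. Section 5 contains the applications, and Section 6 concludes.

## 2 Preliminaries

Let $H$ be a real separable Hilbert space with norm $|\cdot|$.

**Definition 2.1** A *white noise* is a centered Gaussian process $(g(v))_{v\in H}$ with $\mathbb E\,g(u)g(v)=\langle u,v\rangle$. The *Gaussian width* of a nonempty set $B\subset H$ is

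$$w(B)=\sup\Big\{\mathbb E\max_{v\in F}g(v):F\subset B\text{ finite and nonempty}\Big\}.$$

A compact set is a *GC-set* if $g$ has a version with continuous paths on it.

GC-sets have finite width, and every compact subset of $\mathbb R^n$ is a GC-set. Throughout Sections 2–4 we assume:

**(H)** $C\subset H$ is a nonempty compact convex GC-set, $\Psi:C\to H$ is $L$-Lipschitz, and $L,\sigma>0$.

Projecting $\Psi$ onto the closed span of $C$ does not change (1), so we suppose that this span is $H$. Let $E$ be the separable Banach space of continuous affine functions on $C$. The continuous version of $g$ is a random element of $E$, whose law we denote by $\gamma$. We identify $v\in H$ with $\langle v,\cdot\rangle\in E$. Then $H$ is the Cameron–Martin space of $\gamma$.

For $z\in E$, let $S(z)$ be the solution set of the bifunction $f_z$ given by (1). It is nonempty by [1], and $S$ has closed graph. By Castaing's theorem [19, Chapter 18], there are countably many Borel selections of $S$ whose values are dense in $S(z)$ for every $z$.

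**Definition 2.2** For $x\in C$, put

$$D(x)=\{e\in H:x\pm se\in C\text{ for some }s>0\},\qquad d(x)=\dim D(x).$$

Thus $d(x)$ is the dimension of the smallest face of $C$ containing $x$.

Write $\varphi_r$ for the density of $N(0,rI)$ on $\mathbb R^n$. We use the following known results. See [20, 21] for (G1)–(G5) and [14, 15] for (G6).

- **(G1)** (Sudakov–Fernique) $w(\pm\Psi(B))\le Lw(B)$ for $B\subset C$.
- **(G2)** For compact $B\subset\mathbb R^n$, we have $\mathbb E\exp(\max_Bg)\le\exp\big(w(B)+\frac12\max_{b\in B}|b|^2\big)$.
- **(G3)** (Cameron–Martin) For $v\in H$, the law of $g+v$ has density $\exp(g(v)-|v|^2/2)$ with respect to $\gamma$.
- **(G4)** (Rademacher) Let $\Phi$ be a Borel map from $E$ to a separable Hilbert space, with $|\Phi(z+v)-\Phi(z)|\le M|v|$ for all $z\in E$ and $v\in H$. Then $\Phi$ is Gâteaux differentiable along $H$ at $\gamma$-almost every point.
- **(G5)** Let $Q_n$ be the projection onto the orthogonal complement of the first $n$ vectors of an orthonormal basis of $H$. Then $w(Q_nC)\to0$, because the series expansion of $g$ converges in $L^1(\gamma;E)$.
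- **(G6)** (Tsirelson) For compact $B\subset\mathbb R^n$, we have $\int\max_{b\in B}\varphi_1(u-b)\,du\le e^{w(B)}$. By scaling, this also holds with $\varphi_r$ for $r\ge1$.

**Definition 2.3** For a finite family of vectors $v_i\in H$ and numbers $c_i$, the *weighted Wills functional* is

$$W(v_i;c_i)_{i\in I}=\mathbb E\max_{i\in I}e^{g(v_i)-|v_i|^2/2-c_i}=\int_{\mathbb R^n}\max_{i\in I}e^{-c_i}\varphi_1(u-v_i)\,du,$$

where $\mathbb R^n$ is any finite-dimensional subspace containing the $v_i$.

This functional is unchanged by a common translation of the $v_i$. The first lemma is Mourtada's principle [16] with weights.

**Lemma 1** *If $|v_i-v_j|\le|v_i'-v_j'|$ for all $i,j\in I$, then $W(v_i;c_i)_{i\in I}\le W(v_i';c_i)_{i\in I}$.*

*Proof* For $p>1$, let $M(y)=(\sum_ie^{py_i})^{1/p}$. Then $\sum_j\partial_{ij}M=\partial_iM$, and $\partial_{ij}M\le0$ for $i\ne j$. With an independent white noise $g'$, put

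$$y_i(t)=\sqrt{1-t}\,g(v_i)+\sqrt t\,g'(v_i')-\tfrac12\big((1-t)|v_i|^2+t|v_i'|^2\big)-c_i,$$

and let $b_{ij}=\langle v_i',v_j'\rangle-\langle v_i,v_j\rangle$. Gaussian integration by parts gives, for $0<t<1$,

$$\frac{d}{dt}\mathbb EM(y(t))=\frac12\sum_{i,j}b_{ij}\mathbb E\,\partial_{ij}M-\frac12\sum_ib_{ii}\mathbb E\,\partial_iM=-\frac14\sum_{i\ne j}(b_{ii}+b_{jj}-2b_{ij})\,\mathbb E\,\partial_{ij}M.$$

This is nonnegative, since $b_{ii}+b_{jj}-2b_{ij}=|v_i'-v_j'|^2-|v_i-v_j|^2$. Compare $t=0$ with $t=1$ and let $p\to\infty$. □

**Lemma 2** *Let $c_i\ge0$, and partition $I$ into groups $I_1,\dots,I_m$. If vectors in different groups are at distance at least $\rho$, then*

$$W(v_i;c_i)_{i\in I}\ge\sum_{k=1}^mW(v_i;c_i)_{i\in I_k}-|I|^2e^{-\rho^2/8}.$$

*Proof* Let $\phi_k$ be the integrand in Definition 2.3 for the group $I_k$. We have

$$\max_k\phi_k\ge\sum_k\phi_k-\sum_{k<l}\min(\phi_k,\phi_l).$$

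Each minimum is at most the sum of the functions $\sqrt{\varphi_1(\cdot-v_i)\varphi_1(\cdot-v_j)}$ over $i\in I_k$ and $j\in I_l$. Such a function has integral $e^{-|v_i-v_j|^2/8}$. □

## 3 A finiteness theorem

**Theorem A** *Assume* (H). *Then almost surely $S(g)$ is finite and $d(x)<\infty$ for all $x\in S(g)$. Moreover, for every $t\ge1$,*

$$\mathbb E\sum_{x\in S(g)}t^{d(x)}\le\exp\Big(\frac{2(1+t)L\,w(C)}{\sigma}\Big). \tag{2}$$

Dividing (1) by $\sigma$, we take $\sigma=1$ in all the proofs of Sections 3 and 4. Write $w=w(C)$, fix $\lambda\ge2L$, and define

$$a(x)=\lambda x-\Psi(x),\qquad\Gamma_g(x)=\max_{y\in C}\Big\{-f_g(x,y)-\frac\lambda4|y-x|^2\Big\}.$$

Then

$$(\lambda-L)|x-x'|\le|a(x)-a(x')|\le(\lambda+L)|x-x'|. \tag{3}$$

The gap function $\Gamma_g$ is continuous and nonnegative, and it vanishes on $S(g)$. More generally, for $\delta\ge0$,

$$f_g(x,y)\ge-\delta|y-x|\ \text{ for all }y\in C\quad\Longrightarrow\quad\Gamma_g(x)\le\delta^2/\lambda. \tag{4}$$

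Let $C_0$ be a countable dense subset of $C$, and let $\xi$ be a white noise independent of $g$. For $0<\tau\le1$, put

$$Y_\tau=\sup_{x\in C_0}\exp\Big(\frac{\xi(a(x))}{\tau}-\frac{|a(x)|^2}{2\tau^2}-\frac{\lambda\Gamma_g(x)}{\tau^2}\Big),\qquad R_\tau(g)=\mathbb E_\xi Y_\tau.$$

For fixed $g$ and any $x\in C$, the exponential above is at most $Y_\tau$ for almost every $\xi$, by continuity in probability. Hence, for every finite $I\subset C$,

$$R_\tau(g)\ge W\big(a(x)/\tau;\ \lambda\Gamma_g(x)/\tau^2\big)_{x\in I}. \tag{5}$$

By Lemma 2, each solution contributes at least one to $R_\tau(g)$ in the limit $\tau\to0$. The main step is an upper bound that does not depend on $\tau$.

**Lemma 3.1** *Let $Z=g+\tau\xi$. Then*

1. $\mathbb EY_\tau\le\exp\big((\lambda+L+2L^2/\lambda)w\big)$;
2. *the norm of $\mathbb E[Y_\tau\mid Z]$ in $L^{3/2}$ is bounded independently of $\tau\in(0,1]$.*

*Proof* *Step 1: reduction to finite dimensions.* Fix a finite set $F\subset C_0$ and let $K$ be its convex hull. Define $\Gamma^K_g\le\Gamma_g$ by maximizing over $K$ only. Define $Y^F$ like $Y_\tau$, with $F$ and $\Gamma_g^K$ in place of $C_0$ and $\Gamma_g$. Then $Y^F$ dominates the maximum over $F$ of the terms defining $Y_\tau$. By monotone convergence, it suffices to prove both bounds for $Y^F$, uniformly in $F$.

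The variable $Y^F$ depends only on the restrictions of $g$ and $\xi$ to $\mathbb R^n=\operatorname{span}(F\cup\Psi(F))$. Their orthogonal components are independent of these restrictions, so we work in $\mathbb R^n$. Put

$$\kappa=\lambda/\tau^2,\qquad r=1+\tau^2,\qquad q_z(x)=\langle z,x\rangle-\tfrac\lambda2|x|^2.$$

Let $y_z$ maximize $q_z$ over $K$. By strong concavity,

$$\Delta_z(x):=q_z(y_z)-q_z(x)\ge\tfrac\lambda2|x-y_z|^2\qquad(x\in K). \tag{6}$$

For $\beta>0$, define $V_\beta(z)=W\big(\beta x;\ \kappa\Delta_z(x)/2\big)_{x\in F}$.

*Step 2: conditioning on $Z$.* The pair $(g,Z)$ has density $\varphi_1(u)\varphi_{\tau^2}(z-u)$. Therefore

$$\varphi_r(z)\,\mathbb E[Y^F\mid Z=z]=\int\max_{x\in F}\varphi_1(u)\,\varphi_{\tau^2}(z-u-a(x))\,e^{-\kappa\Gamma_u^K(x)}\,du. \tag{7}$$

Testing the gap function at $y_z$ and using (6), we get

$$\Gamma_u^K(x)\ge\langle u-\Psi(x),y_z-x\rangle-\tfrac12\Delta_z(x).$$

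Put $b_x=\lambda y_z-\Psi(x)$. Expanding the squares gives the identity

$$\frac{|z-u-a(x)|^2}{2\tau^2}+\kappa\langle u-\Psi(x),y_z-x\rangle=\frac{|z-u-b_x|^2}{2\tau^2}+\kappa\Delta_z(x).$$

So the expression under the maximum in (7) is at most

$$\varphi_1(u)\varphi_{\tau^2}(z-b_x-u)\,e^{-\kappa\Delta_z(x)/2}=\varphi_r(z-b_x)\,\varphi_{\tau^2/r}\Big(u-\frac{z-b_x}{r}\Big)e^{-\kappa\Delta_z(x)/2}.$$

Measure distances in units of the standard deviation $\tau/\sqrt r$. The centers $(z-b_x)/r$ and $(z-b_{x'})/r$ are then at distance

$$\frac{|\Psi(x)-\Psi(x')|}{\tau\sqrt r}\le\frac L\tau|x-x'|.$$

With $B=\lambda K-\Psi(F)$, Lemma 1 now yields

$$\varphi_r(z)\,\mathbb E[Y^F\mid Z=z]\le\max_{b\in B}\varphi_r(z-b)\cdot V_{L/\tau}(z). \tag{8}$$

*Step 3: an integral bound.* We claim that for every compact $B'\subset\mathbb R^n$ and every $\beta>0$,

$$\int\max_{b\in B'}\varphi_r(z-b)\,V_\beta(z)\,dz\le\exp\Big(w(B')+\frac{2\beta^2}{\kappa}w\Big). \tag{9}$$

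Let $s=2\beta/\kappa$. By definition,

$$V_\beta(z)=\int\max_{x\in F}\varphi_1(\eta-\beta x)\,e^{-\kappa\Delta_z(x)/2}\,d\eta.$$

Up to terms independent of $x$, the logarithm of the expression being maximized is

$$\frac\kappa2\Big(\langle z+s\eta,x\rangle-\frac{\lambda+s\beta}{2}|x|^2\Big).$$

Its maximizer over $K$ is therefore a continuous function $p(z+s\eta)$ of $z+s\eta$ alone. Since $\Delta_z\ge0$ on $K$,

$$V_\beta(z)\le\int\varphi_1\big(\eta-\beta p(z+s\eta)\big)\,d\eta.$$

Insert this into (9). Substitute $z'=z+s\eta$ for fixed $\eta$, and then $\eta'=\eta-\beta p(z')$ for fixed $z'$. Both substitutions are translations, and $z=z'-s\eta'-s\beta p(z')$. Thus the left side of (9) is at most

$$\iint\max_{b\in B'+s\beta K}\varphi_r(z'-s\eta'-b)\,\varphi_1(\eta')\,dz'\,d\eta'.$$

By (G6) this is at most $\exp(w(B')+s\beta w)$, which proves (9).

*Step 4: conclusion.* By (G1), $w(B)\le(\lambda+L)w$. Assertion 1 follows from (8) and (9) with $\beta=L/\tau$.

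Keep this value of $\beta$. Translation invariance and Jensen's inequality give

$$V_\beta(z)^2\le\mathbb E\max_{x\in F}\exp\big(2\beta\xi(x-y_z)-\beta^2|x-y_z|^2-\kappa\Delta_z(x)\big)\le V_{2\beta}(z).$$

The last step uses $\beta^2|x-y_z|^2\le\kappa\Delta_z(x)/2$, which follows from (6) and $\lambda\ge2L$. By (9) with $B'=\{0\}$, we obtain $\mathbb EV_\beta(Z)^2\le\exp(8L^2w/\lambda)$.

By (8), $\mathbb E[Y^F\mid Z]$ is at most $V_\beta(Z)\exp(\max_{b\in B}\langle Z,b\rangle/r)$. The second factor has sixth moment bounded independently of $F$ and $\tau$, by (G2) and the inclusion $B\subset\lambda C-\Psi(C)$. Hölder's inequality gives assertion 2. □

*Proof of Theorem A* Take $\lambda=2tL$. Fix $g$, distinct points $x_1,\dots,x_m\in S(g)$, and finite nonempty sets $I_k\subset D(x_k)$. For small $\tau$ and $e\in I_k$, both points $x_k\pm\tau e$ lie in $C$. The affine function $f_g(x_k,\cdot)$ is nonnegative and vanishes at $x_k$, so it vanishes at $x=x_k+\tau e$. Hence, for all $y\in C$,

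$$f_g(x,y)=f_g(x_k,y)-f_g(x_k,x)+\langle\Psi(x)-\Psi(x_k),y-x\rangle\ge-L\tau|e|\,|y-x|.$$

By (4), $\lambda\Gamma_g(x)/\tau^2\le L^2|e|^2$.

Apply (5) to all these points. By (3), the distances between vectors belonging to different $k$ tend to infinity as $\tau\to0$. Lemma 2, followed by Lemma 1 within each group, gives

$$\liminf_{\tau\to0}R_\tau(g)\ge\sum_{k=1}^mW\big((\lambda-L)e;\ L^2|e|^2\big)_{e\in I_k}.$$

Let $I_k$ increase to a dense subset of an $n$-dimensional subspace of $D(x_k)$. With $\alpha=\lambda-L$ and $\zeta$ standard normal in $\mathbb R^n$, the $k$th term tends to

$$\mathbb E\exp\Big(\frac{\alpha^2|\zeta|^2}{2\alpha^2+4L^2}\Big)=\theta^n,\qquad\text{where }\ \theta^2=1+\frac{\alpha^2}{2L^2}=1+\frac{(2t-1)^2}{2}>t^2.$$

Consequently,

$$\sum_{x\in S(g)}\theta^{d(x)}\le\liminf_{j\to\infty}R_{1/j}(g). \tag{10}$$

By Fatou's lemma and Lemma 3.1, the right side has expectation at most $\exp((2t+1+1/t)Lw)$. Since $\theta>t\ge1$, the theorem follows. The sum in (2) is measurable, because the sets $\{d\ge n\}$ are $\sigma$-compact and countably many Borel selections exhaust $S(g)$ almost surely. □

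*Remark 3.1* The exponential form of (2) cannot be improved. Take $C=[-1,1]^n$, $\Psi(x)=-x$ and $\sigma=1$. The $i$th coordinate has three solutions if $|g_i|<1$, and one if $|g_i|>1$. Hence $\mathbb E|S(g)|>2.36^n$, while $e^{Lw(C)}=e^{n\sqrt{2/\pi}}<2.23^n$.

*Remark 3.2* The bound is informative in finite dimensions too. On the standard simplex of $\mathbb R^n$, the map $\Psi(x)=-x$ has $2^n-1$ solutions. After perturbation, every $L$-Lipschitz variational inequality on this simplex has on average at most $\exp(4L\sqrt{2\log n}/\sigma)$ solutions. For fixed $L/\sigma$ this is $n^{o(1)}$.

## 4 Almost sure convergence

In this section $\lambda=2L$. For $z\in E$, let $P(z)$ be the maximizer over $C$ of $q_z(x)=z(x)-\frac\lambda2|x|^2$. The map $P$ is continuous on $E$. The first-order optimality conditions give

$$\lambda|P(z+v)-P(z)|^2\le\langle v,P(z+v)-P(z)\rangle\qquad(v\in H) \tag{11}$$

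and

$$x\in S(z)\iff x=P(z+a(x)). \tag{12}$$

We want to differentiate at the points $g+a(x)$ with $x\in S(g)$. These points depend on the solutions, so we first show that they avoid any given null set.

**Lemma 4.1** *If $\mathcal N\subset E$ is $\gamma$-null, then almost surely $g+a(x)\notin\mathcal N$ for all $x\in S(g)$.*

*Proof* Since $S(g)$ is almost surely finite, it suffices to treat one Borel selection $x(g)$. Let $\chi\ge0$ be bounded and continuous on $E$. Apply (G3) to $\xi$ with $g$ fixed, and use $\Gamma_g(x(g))=0$. Together with Lemma 3.1(2), this gives

$$\mathbb E\chi\big(g+a(x(g))+\tau\xi\big)\le\mathbb E\big[\chi(g+\tau\xi)Y_\tau\big]\le M\,\|\chi(g+\tau\xi)\|_{L^3},$$

with $M$ independent of $\tau$ and $\chi$. Letting $\tau\to0$, we obtain

$$\mathbb E\chi\big(g+a(x(g))\big)\le M\|\chi\|_{L^3(\gamma)}.$$

By monotone convergence, $\mathbb P\{g+a(x(g))\in O\}\le M\gamma(O)^{1/3}$ for every open set $O$. The outer regularity of $\gamma$ completes the proof. □

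**Lemma 4.2** *For $\gamma$-almost every $z$, the map $v\mapsto a(P(z+v))$ from $H$ to $H$ is Fréchet differentiable at $0$, and its derivative is compact.*

*Proof* We first show that, for almost every $z$, the set

$$\mathcal K_z=\big\{(P(z+v)-P(z))/|v|:\ 0\ne v\in H\big\}$$

is relatively compact. For $F\subset C$, $c>0$ and $Q_n$ as in (G5), let $\Omega(F,n,c)$ be the set of $z$ for which some $y\in F$ satisfies

$$q_z(y)-q_z(x)\ge\tfrac c2|Q_n(x-y)|^2\qquad\text{for all }x\in F. \tag{13}$$

Suppose that $F$ is finite. For $y\in F$, let $\Omega_y$ be the set of $z$ for which $y$ maximizes $q_z+\frac c2|Q_n\cdot|^2$ over $F$. These sets cover $E$. If $z\in\Omega_y$ and $z'=z+cQ_ny$, then for $x\in F$,

$$q_{z'}(y)-q_{z'}(x)\ge\tfrac c2\big(|Q_nx|^2-|Q_ny|^2\big)+c\langle Q_ny,y-x\rangle=\tfrac c2|Q_n(x-y)|^2.$$

So the translates $\Omega_y+cQ_ny$ lie in $\Omega(F,n,c)$. They overlap only in null sets, because $q_g$ almost surely has a unique maximizer on $F$. By (G3) and Jensen's inequality,

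$$\gamma(\Omega(F,n,c))\ge\sum_{y\in F}\mathbb E\Big[1_{\Omega_y}(g)\,e^{-cg(Q_ny)-c^2|Q_ny|^2/2}\Big]\ge\exp\Big(-c\,w(Q_nC)-\frac{c^2}{2}\max_{x\in C}|Q_nx|^2\Big).$$

Let $F$ increase to $C_0$. By compactness of $C$, a point lying in infinitely many of the sets $\Omega(F,n,c)$ lies in $\Omega(C,n,c)$. The same lower bound therefore holds for $\gamma(\Omega(C,n,c))$. It tends to $1$ as $n\to\infty$, by (G5) and compactness.

Thus, for almost every $z$ and every positive integer $c$, there is an $n$ for which (13) holds with $F=C$. Necessarily $y=P(z)$. For $x=P(z+v)$, the optimality of $x$ and (11) give

$$\tfrac c2|Q_n(x-y)|^2\le q_z(y)-q_z(x)\le\langle v,x-y\rangle\le|v|^2/\lambda.$$

Hence the bounded set $\mathcal K_z$ lies within $\sqrt{2/(c\lambda)}$ of a finite-dimensional subspace. Since $c$ is arbitrary, $\mathcal K_z$ is relatively compact.

By (G4), we may also assume that $P$ and $a\circ P$ have Gâteaux derivatives $P'$ and $A$ along $H$ at $z$. The operator $P'$ is compact by what we have just proved. So is $A$, since $|Au|\le3L|P'u|$ by (3).

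Let $s_j\downarrow0$ and $|u_j|=1$. After passing to a subsequence, $u_j$ converges weakly to some $u$. The vectors

$$p_j=\big(P(z+s_ju_j)-P(z+s_ju)\big)/s_j$$

lie in a compact set. By (11), $\lambda|p_j|^2\le\langle u_j-u,p_j\rangle\to0$. Since $a$ is Lipschitz, it follows that

$$\big(a(P(z+s_ju_j))-a(P(z))\big)/s_j\to Au.$$

Also $Au_j\to Au$, because $A$ is compact. This proves Fréchet differentiability. □

Define $U:C\to C$ by

$$U(x)=\operatorname*{arg\,min}_{y\in C}\big\{f_g(x,y)+L|y-x|^2\big\}.$$

Its fixed point set is $S(g)$. We use the fixed point index of [22].

**Theorem 4.1** *Assume* (H). *Almost surely the following hold.*

1. *Every solution is a fixed point of $U$ of index $\pm1$, and the number of solutions is odd.*
2. *There is $c=c(g)>0$ such that $|x-U(x)|\ge c\operatorname{dist}(x,S(g))$ for all $x\in C$.*

*Proof* We have $U(x)=P(g+a(x))$. Define $T:H\to H$ by $T(v)=a(P(g+v))$. This map is continuous and has relatively compact range. It satisfies $T\circ a=a\circ U$, and its fixed points are the points $a(x)$ with $x\in S(g)$. By Lemmas 4.1 and 4.2, almost surely $T$ has a compact Fréchet derivative at each of them. We may also assume that the right side of (10) is finite.

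Let $x\in S(g)$ and $A=T'(a(x))$. We claim that $I-A$ is injective. Suppose that $Au=u$ with $|u|=1$, and put $x_s=P(g+a(x)+su)$. Then

$$a(x_s)=a(x)+su-e_s,\qquad|e_s|=o(s).$$

Thus $x_s=P(g+e_s+a(x_s))$, so $x_s\in S(g+e_s)$ by (12). By (4), $\Gamma_g(x_s)\le|e_s|^2/\lambda$.

Fix $m$ and $\rho>0$, and apply (5) to the points $x_s$ with $s=2i\rho\tau$, $1\le i\le m$. As $\tau\to0$, the numbers $\lambda\Gamma_g(x_s)/\tau^2$ tend to zero, and the vectors $a(x_s)/\tau$ are eventually $\rho$-separated. Lemma 2 gives

$$\liminf_{\tau\to0}R_\tau(g)\ge m-m^2e^{-\rho^2/8}.$$

Letting $\rho\to\infty$ and then $m\to\infty$ contradicts the finiteness of the right side of (10). This proves the claim.

Since $A$ is compact, $I-A$ is invertible. By the Leray–Schauder formula, $T$ has index $\pm1$ at $a(x)$. By the commutativity of the index, $U$ has the same index at $x$. The indices of a continuous self-map of a compact convex set sum to $1$, which proves assertion 1.

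For $x'$ near $x$, the invertibility of $I-A$ and (3) give, for some $c'>0$,

$$3L|x'-U(x')|\ge|a(x')-T(a(x'))|\ge c'|a(x')-a(x)|\ge c'L|x'-x|.$$

Outside neighborhoods of the finitely many solutions, $|x'-U(x')|$ has a positive lower bound by compactness. This proves assertion 2. □

We can now treat the three approximations of [3] without monotonicity. Let $h$ denote the Hausdorff distance, and put

$$\omega_g(r)=r+\sup\{|g(x)-g(y)|:x,y\in C,\ |x-y|\le r\}.$$

**Theorem 4.2** *Assume* (H). *For almost every $g$ there is $M=M(g)<\infty$ with the following property. Let $A_n\subset C$ be nonempty, let $f^n:A_n\times A_n\to\mathbb R$, and let $\epsilon_n\ge0$. Put*

$$S_n=\{x\in A_n:f^n(x,y)\ge-\epsilon_n\text{ for all }y\in A_n\},$$

$$\eta_n=\epsilon_n+\sup_{A_n\times A_n}|f^n-f_g|+\omega_g(h(A_n,C)).$$

1. *Every $x\in S_n$ satisfies $\operatorname{dist}(x,S(g))\le M\sqrt{\eta_n}$.*
2. *Suppose also that $A_n$ is closed and convex, and that $f^n$ is continuous, convex in its second variable and zero on the diagonal. Then $S_n\ne\emptyset$ and $h(S_n,S(g))\le M\sqrt{\eta_n}$.*

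*Proof* Fix $g$ as in Theorem 4.1. The constants $M_i$ below do not depend on the approximations.

(1) If $x\in S_n$, then $f_g(x,y)\ge-M_1\eta_n$ for all $y\in C$. The definition of $U$ gives $f_g(x,U(x))+L|U(x)-x|^2\le0$. Hence $L|U(x)-x|^2\le M_1\eta_n$, and Theorem 4.1(2) applies.

(2) For $x\in C$, let $\bar x$ be its nearest point in $A_n$. Let $U_n(x)$ minimize $f^n(\bar x,y)+L|y-\bar x|^2$ over $y\in A_n$. The map $U_n:C\to A_n$ is continuous, so it has a fixed point. By convexity, every fixed point solves the problem $(f^n,A_n)$ exactly, and so belongs to $S_n$. As $C$ is bounded, we need only consider small $\eta_n$. The case $\eta_n=0$ is trivial.

The function $q(y)=f_g(\bar x,y)+L|y-\bar x|^2$ satisfies

$$q(U_n(x))\le\min_{A_n}q+2\eta_n\le\min_Cq+M_2\eta_n.$$

By strong convexity, $L|U_n(x)-U(\bar x)|^2\le M_2\eta_n$. The map $U$ is Lipschitz by (3) and (11), and $|x-\bar x|\le\eta_n$. Therefore $\sup_C|U_n-U|\le M_3\sqrt{\eta_n}$.

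Let $x^*\in S(g)$ and $r=2M_3\sqrt{\eta_n}/c$. For small $\eta_n$, distinct solutions are more than $2r$ apart. At points $x\in C$ with $|x-x^*|=r$ we then have

$$|x-U(x)|\ge cr>|U_n(x)-U(x)|.$$

The linear homotopy from $U$ to $U_n$ has no fixed point there. Since $x^*$ has nonzero index, $U_n$ has a fixed point within distance $r$ of $x^*$. Together with (1), this proves (2). □

*Remark 4.1* The exponent $1/2$ is optimal. For $\Psi=0$ on a disc, the set of $\epsilon$-solutions has diameter of order $\sqrt\epsilon$.

## 5 Applications

Let $X$ be a compact metric space, and let $\mathcal P(X)$ be its set of Borel probability measures with the weak topology. We call a centered Gaussian process $G$ on $X$ *admissible* if it has continuous paths and $\int G\,d\nu$ has positive variance for every nonzero finite signed measure $\nu$.

Let $H_G$ be the reproducing kernel Hilbert space of $G$. Define $m(\nu)\in H_G$ by $\langle m(\nu),v\rangle=\int v\,d\nu$ for $v\in H_G$. Then $|m(\nu)|^2$ is the variance of $\int G\,d\nu$. For admissible $G$, the map $m$ is an affine homeomorphism of $\mathcal P(X)$ onto a compact convex set. The formula $g(m(\mu))=\int G\,d\mu$ gives a continuous version of white noise on this set. It is therefore a GC-set of width $\mathbb E\max_XG$.

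### 5.1 Nash equilibrium problem

Consider $N$ players with nonempty compact metric action spaces $X_i$ and continuous payoffs $u_i$. Let $G_i$ be independent admissible processes on the $X_i$, with spaces $H_i$ and maps $m_i$ as above. Write $u_i(\cdot,\mu_{-i})$ for the payoff of player $i$ against the mixed strategies of the others. We assume:

**(L)** For some $L>0$ and all mixed profiles $\mu,\nu$, we have $u_i(\cdot,\mu_{-i})\in H_i$ for each $i$, and

$$\sum_i\|u_i(\cdot,\mu_{-i})-u_i(\cdot,\nu_{-i})\|_{H_i}^2\le L^2\sum_i|m_i(\mu_i-\nu_i)|^2.$$

The *perturbed game* has payoffs $u_i(x_1,\dots,x_N)+\sigma G_i(x_i)$. Put $w=\sum_i\mathbb E\max_{X_i}G_i$.

**Theorem 5.1** *Assume* (L) *and let $\sigma>0$. Almost surely, the perturbed game has a finite odd number of mixed Nash equilibria, and each has finite support. For $t\ge1$, summing over these equilibria,*

$$\mathbb E\sum_\mu t^{\sum_i(|\operatorname{supp}\mu_i|-1)}\le\exp\big(2(1+t)Lw/\sigma\big).$$

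*Moreover, almost surely, whenever finite sets $X_i^n\subset X_i$ converge to $X_i$ in Hausdorff distance, the equilibrium sets of the restricted games converge in Hausdorff distance to the whole equilibrium set.*

*Proof* Take $H=\bigoplus_iH_i$ and $C=\prod_im_i(\mathcal P(X_i))$. This is a GC-set of width $w$. Identify profiles with points of $C$, and put $\Psi(\mu)=(-u_i(\cdot,\mu_{-i}))_i$. Then (L) gives (H), and

$$f_g(\mu,\nu)=\sum_i\int\big(u_i(\cdot,\mu_{-i})+\sigma G_i\big)\,d(\mu_i-\nu_i).$$

So $S(g)$ is the set of mixed Nash equilibria.

Suppose that $\operatorname{supp}\mu_i$ contains $n_i$ distinct points. Disjoint neighborhoods of these points have positive mass. Moving mass between the normalized restrictions of $\mu_i$ to them gives $n_i-1$ independent directions in $D(\mu)$. Hence $d(\mu)\ge\sum_i(|\operatorname{supp}\mu_i|-1)$.

Now apply Theorems A and 4.1. For the last assertion, apply Theorem 4.2 with $A_n=\prod_im_i(\mathcal P(X_i^n))$, $f^n=f_g$ and $\epsilon_n=0$. □

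For an integer $s>k/2$, the *Matérn field of Sobolev order $s$* is the centered stationary Gaussian field on $\mathbb R^k$ with spectral density $(1+|\theta|^2)^{-s}$. Its paths are of class $C^r$ for every integer $0\le r<s-k/2$. Up to normalization, its reproducing kernel Hilbert space is the Sobolev space $H^s(\mathbb R^k)$.

**Corollary 5.1** *Let $X_i\subset\mathbb R^k$ be nonempty compact sets, let $s>k/2$ be an integer, and let each $u_i$ be the restriction of a $C^{2s}$ function on $\mathbb R^{kN}$. If the $G_i$ are independent Matérn fields of Sobolev order $s$, then the conclusions of Theorem 5.1 hold for some $L$ and every $\sigma>0$.*

*Proof* The fields are admissible because their spectral density is positive. The space $H_i$ consists of the restrictions to $X_i$ of functions in $H^s(\mathbb R^k)$, with the quotient norm. After multiplying by a cutoff, we may assume that $u_i$ has compact support. In particular $u_i(\cdot,\mu_{-i})\in H_i$.

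For $|\alpha|\le s$ and $j\ne i$, the function $x_j\mapsto\partial_{x_i}^\alpha u_i(x)$ is bounded in $H^s(\mathbb R^k)$, uniformly in the other variables. Hence

$$\Big|\int\partial_{x_i}^\alpha u_i(x)\,d(\mu_j-\nu_j)(x_j)\Big|\le M|m_j(\mu_j-\nu_j)|.$$

Replace $\mu_j$ by $\nu_j$ one player at a time. All derivatives of order at most $s$ of $u_i(\cdot,\mu_{-i})-u_i(\cdot,\nu_{-i})$ are then bounded by $M\sum_j|m_j(\mu_j-\nu_j)|$. This difference is supported in a fixed ball, so (L) follows. □

*Remark 5.1* The case $k=s=1$ covers every $C^2$ game on a product of compact intervals, perturbed by Ornstein–Uhlenbeck processes. For a $C^\infty$ game and any finite $r$, the perturbation can be taken of class $C^r$ and of arbitrarily small intensity. In the language of [3], fully rational players then use only finitely many actions, and each of their equilibria is approached by players confined to fine grids.

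### 5.2 Saddle point problem

**Proposition 5.1** *Let $N=2$, $u_1=\phi$ and $u_2=-\phi$. Assume* (L) *and let $\sigma>0$. Almost surely the function*

$$\phi(x_1,x_2)+\sigma G_1(x_1)-\sigma G_2(x_2)$$

*has exactly one mixed saddle point $(\mu_1,\mu_2)$, and*

$$\mathbb E\big(|\operatorname{supp}\mu_1|+|\operatorname{supp}\mu_2|\big)\le2+8Lw/\sigma.$$

*Proof* The mixed saddle points are the equilibria of the perturbed game. They form a nonempty convex set. This set is almost surely finite, and is then a single point. For the bound, take $t=e$ in Theorem 5.1, and use Jensen's inequality and $2(1+e)<8$. □

### 5.3 Minimization problem

The last application shows that some relation between the data and the noise is needed, and that Baire category gives a different answer. On $\mathbb T=\mathbb R/\mathbb Z$, let

$$b(x)=\sum_{n\ge1}\frac{\cos2\pi nx}{2\pi^2n^2},\qquad\text{so that }b''=1-\delta_0.$$

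For $p\in C(\mathbb T)$, let $\mu_p$ minimize the strictly convex functional $\frac12\int(b*\mu)\,d\mu-\int p\,d\mu$ over $\mathcal P(\mathbb T)$. A measure $\mu$ is this minimizer exactly when $p-b*\mu$ attains its maximum at every point of $\operatorname{supp}\mu$.

**Proposition 5.2** *Let $\sigma>0$.*

1. *If $G$ is the centered Gaussian process with covariance $1+b(x-y)$, then $\mu_{\sigma G}$ almost surely has finite support.*
2. *If $G$ is a centered Gaussian process with $C^2$ paths, then $\mu_{\sigma G}$ has full support with positive probability.*
3. *For a residual set of $p\in C(\mathbb T)$, the measure $\mu_p$ has no atoms.*

*Proof* (1) The increments of $G$ have variance at most $|x-y|$, so $G$ has a continuous version. Its covariance has positive Fourier coefficients, so $G$ is admissible. Since $m(\mu)=1+b*\mu$, Theorem A applies with $\Psi$ the identity. This case belongs to the setting of [14].

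(2) With positive probability, $\sigma\|G''\|_\infty<1$. Then $\mu=(1-\sigma G'')\,dx$ is a probability measure of full support, and $\sigma G-b*\mu$ is constant.

(3) By compactness and uniqueness, $p\mapsto\mu_p$ is continuous. So the set of $p$ for which $\mu_p$ has an atom of mass at least $1/n$ is closed. It suffices to show that $\mu_p$ is atomless for a dense set of $p$.

Given $p$ and $\epsilon>0$, put $V=p-b*\mu_p$ and $\tilde V=\min(V,\max V-\epsilon)$. The function $\tilde V$ is maximal on a neighborhood of $\operatorname{supp}\mu_p$. Let $\tilde\mu$ be the convolution of $\mu_p$ with the uniform distribution on $[-\delta,\delta]$. For small $\delta$, the function $\tilde V+b*\tilde\mu$ is within $2\epsilon$ of $p$, and the corresponding minimizer is the atomless measure $\tilde\mu$. □

## 6 Conclusion

For Lipschitz equilibrium problems of the form (1) on compact convex GC-sets, a Gaussian perturbation gives a substitute for generic uniqueness that needs no monotonicity. Almost surely the solutions are finite and odd in number, lie in finite-dimensional faces, and are all recovered by continuous convex approximations on subsets. For games satisfying (L), this extends the Wilson–Harsanyi theorem to a continuum of actions and also shows that all equilibria have finite support.

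Two questions remain. Condition (L) cannot simply be omitted in view of the phenomenon in Proposition 5.2(2), but we have not found the weakest hypothesis that could replace it. We have also not estimated the distribution of the constant $M(g)$ in Theorem 4.2.

## References

1. Fan, K.: A minimax inequality and applications. In: Shisha, O. (ed.) Inequalities III. Academic Press, New York (1972)
2. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123–145 (1994)
3. Qiu, X., Jia, W., Peng, D.: An approximation theorem and generic convergence for equilibrium problems. J. Inequal. Appl. **2018**, 30 (2018)
4. Tan, K.K., Yu, J., Yuan, X.Z.: The stability of Ky Fan's points. Proc. Am. Math. Soc. **123**, 1511–1519 (1995)
5. Wilson, R.: Computing equilibria of N-person games. SIAM J. Appl. Math. **21**, 80–87 (1971)
6. Harsanyi, J.C.: Oddness of the number of equilibrium points: a new proof. Int. J. Game Theory **2**, 235–250 (1973)
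7. Stein, N.D., Ozdaglar, A., Parrilo, P.A.: Separable and low-rank continuous games. Int. J. Game Theory **37**, 475–504 (2008)
8. Karlin, S.: Mathematical Methods and Theory in Games, Programming, and Economics, vol. II. Addison-Wesley, Reading (1959)
9. Wang, G., Chizat, L.: An exponentially converging particle method for the mixed Nash equilibrium of continuous games. arXiv:2211.01280
10. Kohlberg, E., Mertens, J.-F.: On the strategic stability of equilibria. Econometrica **54**, 1003–1037 (1986)
11. Robinson, S.M.: Normal maps induced by linear transformations. Math. Oper. Res. **17**, 691–714 (1992)
12. Smale, S.: An infinite dimensional version of Sard's theorem. Am. J. Math. **87**, 861–866 (1965)
13. Üstünel, A.S., Zakai, M.: The Sard inequality on Wiener space. J. Funct. Anal. **149**, 226–244 (1997)
14. Tsirelson, B.S.: A geometric approach to maximum likelihood estimation for infinite-dimensional Gaussian location, I–III. Theory Probab. Appl. **27**, 411–418; **30**, 820–828; **31**, 470–483 (1982–1987)
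15. Vitale, R.A.: The Wills functional and Gaussian processes. Ann. Probab. **24**, 2172–2178 (1996)
16. Mourtada, J.: Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279
17. Caffarelli, L.A., Cabré, X.: Fully Nonlinear Elliptic Equations. Am. Math. Soc., Providence (1995)
18. Anagnostides, I., Sandholm, T.: Convergence of log(1/ε) for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis. arXiv:2410.21636
19. Aliprantis, C.D., Border, K.C.: Infinite Dimensional Analysis, 3rd edn. Springer, Berlin (2006)
20. Bogachev, V.I.: Gaussian Measures. Am. Math. Soc., Providence (1998)
21. Adler, R.J., Taylor, J.E.: Random Fields and Geometry. Springer, New York (2007)
22. Granas, A., Dugundji, J.: Fixed Point Theory. Springer, New York (2003)
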